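# Step-Size Weights Determine the Complexity of Optimal Exploration for Asynchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a good exploration policy for asynchronous Q-learning can be computed. We study the Q-OCBA program, which minimizes a regularized noise-to-signal ratio of the action gaps subject to a Lyapunov equation. We divide the step size of each state-action pair by the $\theta$-th power of its visit frequency, and find four regimes. At a fixed discount factor and with equal noise variances, the best polynomial-time approximation ratio is a constant for $\theta=0$. It is $D^{1\pm o(1)}$ for $0<\theta\le1/2$, where $D$ is the number of pairs. It exceeds $2^{\mathrm{poly}(D)}$ for $1/2<\theta<1$, and it is arbitrarily close to one for $\theta=1$. The lower bounds assume $\mathrm P\ne\mathrm{NP}$. For every $\theta<1$, exact optimization is complete for the existential theory of the reals, and the optimal policies can trace out any compact set defined by polynomial inequalities.

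## 1 Introduction

When samples are expensive, the behavior policy of a reinforcement learning algorithm can be treated as an experimental design. Shi et al. [2025a,b] develop this view for asynchronous Q-learning. They describe the limiting covariance of the iterates by a Lyapunov equation. Following the ranking and selection literature [Glynn and Juneja, 2004], they then choose visit frequencies to optimize the signal-to-noise ratio of the action gaps. The resulting Q-learning optimal computing budget allocation (Q-OCBA) program is non-convex, and Shi et al. [2025b] replace its objective by a pretrained neural network.

Their framework also lets each state-action pair divide its step size by a weight, such as its empirical visit frequency. The weight is introduced for statistical reasons. We ask what it does to the design problem: **for which weights can a good exploration policy be computed?**

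We answer this question for weights equal to the $\theta$-th power of the visit frequency. The family contains three standard rules. A common step size is $\theta=0$, and the inverse-visit-frequency rule is $\theta=1$. The rule $N^{-\rho}$ of Even-Dar and Mansour [2003], with $N$ the visit count and $1/2<\rho<1$, corresponds to $\theta=\rho$. In the table, $D$ is the number of pairs, $H$ is the effective horizon, and $\kappa$ is the ratio of the largest to the smallest noise variance.

| Weight exponent | Ratio achieved in polynomial time | NP-hard ratio |
|---|---|---|
| $\theta=0$ | $O(\kappa H)$ | $\Omega(\kappa H)$ |
| $0<\theta\le 1/2$ | $O(\kappa H^3D)$ | $D^{1-\delta}$, even if $\kappa=1$ |
| $1/2<\theta<1$ | | $2^{\mathrm{poly}(D)}$, even if $\kappa=1$ |
| $\theta=1$ | $1+\delta$ | |

Thus the classical rule $N^{-\rho}$ falls in the hardest regime. We also show that, for every $\theta<1$, exact optimization is as hard as solving arbitrary systems of real polynomial equations.

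To our knowledge, neither a hardness result nor an approximation guarantee was known for this program. For the model-based estimator, Zhu et al. [2023] obtain a convex allocation problem, and our elementary case $\theta=1$ has the same form. Al Marjani and Proutiere [2021] and Hu et al. [2026] give tractable relaxations of other model-based criteria, which involve no step sizes. Devraj and Meyn [2017] optimize the Lyapunov covariance over matrix gains with the behavior policy fixed. Hardness is known for structured controller design [Blondel and Tsitsiklis, 1997] and for partially observed or restricted policies [Vlassis et al., 2012, Banijamali et al., 2018]. In our problem the state is observed and the feasible set is a polytope. Our universality statement is modeled on those of Mnëv [1988] and Abrahamsen et al. [2018].

## 2 Methodology

Consider a finite Markov decision process (MDP) with transition probabilities $P$, discount factor $\gamma$, and $D$ state-action pairs. Let $H=1/(1-\gamma)$. Each state has a unique optimal action $a^*(s)$, and the gaps are $\Delta(s,a)=Q^*(s,a^*(s))-Q^*(s,a)$. Let $P^*$ be the transition matrix on pairs under the optimal policy, and put
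$$M=I-\gamma P^*,\qquad G=M^{-1}.$$
For a pair $k=(s,a)$, let $\sigma_k^2$ be the conditional variance of the Bellman target $r+\gamma V^*(s')$. We write $\kappa=\sigma_{\max}^2/\sigma_{\min}^2$.

At time $t$, Q-learning updates the visited pair with step size
$$\beta_t(s,a)=p_t\Big(\frac{t+1}{N_{t-1}(s,a)+1}\Big)^{\theta},\qquad p_t=\Big(\frac{t_0}{t+t_0}\Big)^{\rho},$$
where $N_{t-1}$ counts visits, $1/2<\rho<1$, and $0\le\theta\le1$. Let $\lambda$ be the stationary distribution of pairs under the exploration policy. The covariance $\Sigma$ that Shi et al. [2025b, Theorem 1] give for the limit of $p_t^{-1/2}(Q_t-Q^*)$ then solves
$$\Gamma M\Sigma+\Sigma M^\top\Gamma=B, \tag{1}$$
where $\Gamma$ and $B$ are diagonal with entries
$$g_k=\lambda_k^{1-\theta},\qquad B_k=\sigma_k^2\lambda_k^{1-2\theta}.$$
The variance of a gap is $v(s,a)=c^\top\Sigma c$, with $c=e_{(s,a^*(s))}-e_{(s,a)}$.

Let $R(\lambda)=\max_k\lambda_k/\min_k\lambda_k$. After exponentiating its objective ISNR-REG, the Q-OCBA program reads
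$$\min_\lambda\ J(\lambda):=R(\lambda)^\xi\max_{s,\ a\ne a^*(s)}\frac{v(s,a)}{\Delta(s,a)^2} \tag{2}$$
$$\text{s.t.}\quad \sum_a\lambda(s,a)=\sum_{s',a'}\lambda(s',a')P_{s',a'}(s)\ \ \forall s,\qquad \sum_k\lambda_k=1,\qquad \lambda_k\ge\varepsilon\ \ \forall k.$$
A feasible $\lambda$ is implemented by $\pi(a|s)\propto\lambda(s,a)$. An algorithm *achieves ratio* $C$ if it always returns a feasible $\lambda$ with $J(\lambda)\le C\min J$.

**Theorem 1 (Approximability).** *Fix rational $\theta\in[0,1]$ and $\xi\ge0$. Under Assumptions 1 and 2, the following hold.*

1. *If $\theta=0$, a linear program achieves ratio $11\kappa H$. There is an absolute constant $c_*>0$ such that ratio $c_*\kappa H$ is NP-hard for all fixed rational $\gamma\in[1/2,1)$ and $\kappa\ge1$ with $c_*\kappa H\ge1$.*
2. *If $0<\theta\le1/2$, ratio $250\kappa H^3D$ is achievable in polynomial time. For every fixed rational $\gamma\in(0,1)$ and every $\delta\in(0,1)$, ratio $D^{1-\delta}$ is NP-hard, even if $\kappa=1$.*
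3. *If $1/2<\theta<1$, then for every fixed rational $\gamma\in(0,1)$ and integer $d\ge1$, ratio $2^{D^d}$ is NP-hard, even if $\kappa=1$.*
4. *If $\theta=1$, ratio $1+\delta$ is achievable in time polynomial in the input size and $1/\delta$.*

*All hardness statements hold for MDPs with two actions.*

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Theorem 2 (Universality).** *Fix rational $\theta\in[0,1)$, $\gamma\in(0,1)$ and $\xi>0$.*

1. *Let $X$ be the set of points of $(0,1)^n$ that satisfy finitely many non-strict polynomial inequalities with rational coefficients. If $X$ is nonempty and compact, there is a rational two-action instance of (2), with distinguished states $1,\dots,n$, such that*
$$\{(\pi(1|1),\dots,\pi(1|n)):\ \pi\text{ is optimal for (2)}\}=X.$$
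2. *Deciding whether $\min J$ is at most a given rational number is $\exists\mathbb R$-complete.*

In particular, any algebraic number in $(0,1)$ can be forced as an optimal exploration probability.

The two roles of $\lambda$ in (1) explain the thresholds. First, pair $k$ passes on the errors of its successors with a random delay of mean $1/g_k$. An error shared by two actions cancels from their gap when both actions receive it with the same delay distribution. If $\theta<1$, exploration controls the delays, and we show that matching two delay distributions can express a multiplication. If $\theta=1$, exploration has no effect on the delays. Second, pair $k$ injects noise at rate $B_k$. This rate blows up for rarely visited pairs exactly when $\theta>1/2$, so a failed cancellation can then be made arbitrarily costly.

Appendix A describes the hard instances, and Appendix D contains the proofs.

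## 3 Convex Q-OCBA Exploration Policy

The positive results eliminate the matrix variable $\Sigma$. For $\theta=0$, every gap variance lies between $0.19\sigma_{\min}^2$ and $2H\sigma_{\max}^2$ under every allocation. It therefore suffices to minimize $R(\lambda)$. By Theorem 1, this rule has the best worst-case ratio up to a constant, although it ignores the rewards.

For $\theta=1$ we have $\Gamma=I$, and so
$$v(s,a)=\sum_k\frac{\sigma_k^2\,\Xi_{kk}}{\lambda_k},\qquad\text{where } M^\top\Xi+\Xi M=cc^\top. \tag{3}$$
The matrix $\Xi$ is positive semidefinite and independent of $\lambda$, so (3) is convex. This requires substituting the limiting weights $\lambda$ *before* optimizing. Algorithm 1 of Shi et al. [2025b] instead holds the weights at their current values. When those values are equal, its subproblem is the hard case $\theta=0$.

For $0<\theta\le1/2$, we compare the variance with an explicit convex function.

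**Theorem 3 (Convex proxy).** *Let $0<\theta\le1/2$. For a gap with contrast vector $c$, put $y=c^\top G$ and*
$$U(s,a)=\sum_{j,k}\frac{|y_j|\,|y_k|}{(\lambda_j+\lambda_k)^\theta}.$$
*Then, for every $\lambda>0$,*
$$\frac{\sigma_{\min}^2}{25H^2D}\,U(s,a)\ \le\ v(s,a)\ \le\ 9H\sigma_{\max}^2\,U(s,a).$$

The constants do not depend on how unequal the visit frequencies are. The regularizer depends only on the smallest and largest frequency, so Algorithm 1 in Appendix B handles it by a search over these two numbers.

A pretrained network of polynomial bit size, followed by a polynomial-time optimizer, is a polynomial-size circuit. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, such a pipeline cannot achieve the hard ratios of Theorem 1 either. This is a worst-case statement and does not preclude good performance on structured problems such as RiverSwim. Our reductions use the flow constraints in (2), and the one for $0<\theta\le1/2$ also uses the floor $\varepsilon$. We have not optimized the power of $H$ in that regime.

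## A Construction Details

A *product system* is a list of $m$ equations of the form
$$\ell_1(x)\ell_2(x)=\ell_3(x)\ell_4(x).$$
Each equation has its own rational affine functions $\ell_j:[0,1]^n\to[1,4]$. We turn such a system into a two-action MDP with parameters $q=1/8$, $\nu\in[0,1)$, $C\ge64m+1$, and a small $\eta>0$.

**States.** There are a *hub*, a *ballast*, and $n$ *controls*. Each equation has a *test*, a *source*, and 16 *relays* arranged in six corridors. Each relay carries a label $j\in\{1,2,3,4\}$, which refers to $\ell_j$. The label sequences of the corridors are
$$34,\ 123,\ 124\quad\text{for action 1},\qquad 12,\ 134,\ 234\quad\text{for action 2}.$$

**Transitions.** All probability not assigned below goes to the hub.

- At the hub, action 1 stays, and action 2 moves to each control with probability $1/(2n)$.
- At a test, each action enters each of its own corridors with probability $b$. Here $b=1/3$ for length three and $b=\gamma q/3$ for length two.
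- At a relay, action 1 advances with probability $q$. The last relay of a corridor advances to the source.
- At a source, action 1 stays with probability $\nu$.
- At relays, sources and the ballast, action 2 stays.

We call a pair *idle* if it stays with probability one. There are $n_0=17m+2$ idle pairs. They cancel from the flow constraints.

**Feeds.** Write $L=\lambda(\text{hub},2)$, $u=\eta L$, and $x_i=\pi(1|\text{control }i)$. A nonnegative affine function on the cube can be written as
$$\psi(x)=\psi_0+\sum_i\big(\psi_i^+x_i+\psi_i^-(1-x_i)\big),$$
with nonnegative coefficients summing to $\max\psi$. To *feed* a state with $\psi$, we add transitions into it from $(\text{hub},2)$, $(i,1)$ and $(i,2)$, with probabilities $\eta\psi_0$, $2n\eta\psi_i^+$ and $2n\eta\psi_i^-$. This adds inflow $u\psi(x)$. We use the following feeds.

| State | Feed |
|---|---|
| Test | $1$ |
| First relay of a corridor, label $j$ | $\ell_j-b/2$ |
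| Relay with label $j$ following label $j'$ | $\ell_j-q\ell_{j'}$ |
| Source | $4-q\sum\ell$, summed over its six last relays |
| Ballast | $C-\sum\ell$, summed over all $16m$ relays |

The feeds are positive, and the transition probabilities are valid if $2n\eta(69m+C)\le1$.

**Frequencies.** Let $r$ be the probability of action 1 at a given test. Its two pairs have frequencies $ur$ and $u(1-r)$. By induction along a corridor, the relay at position $l$ with label $j$ has
$$\lambda(\text{relay},1)=u\big(\ell_j(x)\pm bq^{l-1}(r-\tfrac12)\big), \tag{4}$$
with the plus sign for corridors of action 1. The terms in $r-\frac12$ cancel between the two actions. Hence $\lambda(\text{source},1)=4u/(1-\nu)$, and the non-idle pairs have total frequency
$$\tfrac32L+u\big(m+C+4m/(1-\nu)\big). \tag{5}$$

The *reference allocation at $x$* has $r=1/2$ at every test and frequency $u/2$ at every idle pair. Normalization determines $L$. If $\eta\le(1-\nu)/4$ and $n\eta\le\min_i\min(x_i,1-x_i)$, all its frequencies lie in $[u/2,L]$. It then has $R=2/\eta$ and $L\ge1/D$. Unless stated otherwise we set $\varepsilon=\eta/(4D)$, so this allocation lies strictly above the floor.

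**Rewards.** Action 1 has mean reward zero. Action 2 has mean $-\Delta_0$ at tests and $-1$ elsewhere, where $\Delta_0=\varepsilon/(2H\sigma_{\max}^2)$. Thus $V^*=0$, action 1 is uniquely optimal, and $\sigma_k^2$ equals the reward variance. Both pairs of each test have variance one. The other variances are specified in the proofs.

Every state communicates with the hub, which has a self-loop. Hence Assumption 2 holds, and it also holds for the modified instances below.

## B Algorithms

**Algorithm 1** Convex Q-OCBA Policy

**Input:** an instance of (2) with $\theta\in[0,1/2]\cup\{1\}$, and an accuracy $\delta'\in(0,1)$.

1. If $\theta=0$, minimize $\max_kz_k$ subject to flow balance, $z_k\ge1$, and $z_k\ge\varepsilon\sum_jz_j$. Return $\lambda=z/\sum_jz_j$.
2. Set $\Psi=\max v/\Delta^2$, computed from (3), if $\theta=1$. Set $\Psi=\max U/\Delta^2$ otherwise.
3. Form the grid $1,(1+\delta')^{-1},(1+\delta')^{-2},\dots$, ending at its first point below $\varepsilon$.
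4. For all grid points $\underline\lambda\le\overline\lambda$, minimize $\Psi$ within a factor $1+\delta'$ over the feasible allocations in $[\underline\lambda,\overline\lambda]^D$, if there are any.
5. Return a candidate that minimizes $\Psi\cdot(\overline\lambda/\underline\lambda)^\xi$ within a factor $1+\delta'$.

## C Assumptions

**Assumption 1.** *The transition probabilities, reward means and variances, $\gamma$, and $\varepsilon>0$ are rational and written in binary. Program (2) is feasible. Statements involving $\kappa$ assume $\sigma_{\min}>0$.*

**Assumption 2.** *Optimal actions are unique, and policies with full support induce an irreducible aperiodic chain.*

Our theorems concern the program (1)–(2), and their proofs do not use the central limit theorem that motivates it. The original program has $\lambda_k>\varepsilon$. We close this constraint so that the minimum is attained. All reference allocations in our reductions satisfy it strictly.

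We use three published results.

1. Positive 1-in-3 SAT is NP-complete. It asks for a truth assignment that makes exactly one variable true in each of a given list of triples [Garey and Johnson, 1979, problem LO4].
2. ETR-INV is $\exists\mathbb R$-complete. It asks whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^n$ [Abrahamsen et al., 2018, Theorem 7].
3. An efficiently evaluable convex function can be minimized over a rational polytope in time polynomial in the input size and the logarithms of its Lipschitz constant and inverse additive accuracy [Grötschel et al., 1988].

## D Lemmas, Propositions, and Proofs

Let $E(t)=\exp(-t\Gamma M)$. This is the transition matrix of a chain that waits at pair $k$ for an exponential time of rate $g_k$. The chain is then killed with probability $1-\gamma$, and otherwise moves according to $P^*$. We have
$$\Sigma=\int_0^\infty EBE^\top dt,\qquad \int_0^\infty E_{jk}\,g_k\,dt=G_{jk},\qquad \sum_kG_{jk}=H.$$
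Fix a gap with $c=e_i-e_{i'}$, and put $\mu(t)=c^\top E(t)$ and $f_k=g_k\mu_k$. Then
$$\mu_k'=-f_k+\gamma\sum_lf_lP^*_{lk},\qquad \int_0^\infty f_k\,dt=y_k. \tag{6}$$
The gap variance is $v=\sum_kv_k$, where $v_k=B_k\int_0^\infty\mu_k^2\,dt$ is the *contribution* of pair $k$.

**Lemma 1 (Contributions).** *For every $\theta\in[0,1]$:*

1. *$v_k\le\sigma_k^2\lambda_k^{-\theta}(G_{ik}+G_{i'k})$, and hence $v\le2H\sigma_{\max}^2(\min_k\lambda_k)^{-\theta}$.*
2. *$v_k\le\sigma_k^2\lambda_k^{-\theta}(G_{ik}^2+G_{i'k}^2)$.*
3. *$v_k\le\sigma_k^2\lambda_k^{-1}(g_iG_{ik}^2+g_{i'}G_{i'k}^2)$ for $k\notin\{i,i'\}$.*
4. *If $\theta=0$, then $v\ge(\ln2-\frac12)\sigma_{\min}^2$.*

*Proof.* We have $\mu_k^2\le E_{ik}^2+E_{i'k}^2$ and $B_k\int E_{ik}=\sigma_k^2\lambda_k^{-\theta}G_{ik}$. The first three claims follow from three bounds on $E_{ik}(t)$, and the same bounds for $i'$. It is at most one. It is at most $G_{ik}$, the expected number of visits to $k$. For $k\ne i$, conditioning on the first move gives
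$$E_{ik}(t)=\int_0^tg_ie^{-g_is}\gamma\,(P^*E(t-s))_{ik}\,ds\le g_iG_{ik}/g_k.$$

For the last claim, assume by symmetry that $g_i\ge g_{i'}$. Then $\mu_i(t)\ge e^{-g_it}-(1-e^{-g_{i'}t})\ge2e^{-g_it}-1$. Therefore $v_i\ge\sigma_i^2\int_0^{\ln2}(2e^{-s}-1)^2ds=(\ln2-\frac12)\sigma_i^2$. □

**Lemma 2 (Bellman residuals).** *If $\theta\le1/2$, then for all $j,k$,*
$$|(M\Sigma M^\top)_{jk}|\le6H\sigma_{\max}^2\max(\lambda_j,\lambda_k)^{-\theta}.$$

*Proof.* We split the sum
$$(M\Sigma)_{jl}=\sum_kB_k\int_0^\infty(ME)_{jk}E_{lk}\,dt$$
according to the size of $\lambda_k$.

If $\lambda_k>\lambda_j$, use $|(ME)_{jk}|\le1$ and $B_k\int E_{lk}\le\sigma_{\max}^2\lambda_j^{-\theta}G_{lk}$. These terms total at most $H\sigma_{\max}^2\lambda_j^{-\theta}$ in absolute value.

If $\lambda_k\le\lambda_j$, then $B_k\le\sigma_{\max}^2\lambda_j^{1-2\theta}$, because $\theta\le1/2$. The identity $\Gamma ME=E\Gamma M$ gives
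$$\sum_k\int_0^\infty|(ME)_{jk}|\,dt\le\frac2{g_j}\sum_k\int_0^\infty E_{jk}g_k\,dt=\frac{2H}{g_j}.$$
Since $E_{lk}\le1$, these terms total at most $2H\sigma_{\max}^2\lambda_j^{-\theta}$.

Thus $|(M\Sigma)_{jl}|\le3H\sigma_{\max}^2\lambda_j^{-\theta}$ for all $l$. The rows of $M$ have $\ell^1$ norm at most two, so $|(M\Sigma M^\top)_{jk}|\le6H\sigma_{\max}^2\lambda_j^{-\theta}$. Symmetry in $j$ and $k$ finishes the proof. □

**Lemma 3 (Limits of cancellation).** *If $0<\theta\le1/2$, then*
$$\sigma_{\min}^2\sum_{j,k}|y_j||y_k|\max(\lambda_j,\lambda_k)^{-\theta}\le25H^2D\,v.$$

*Proof.* Let $p=\theta/(1-\theta)\in(0,1]$, so that $g_k^{-p}=\lambda_k^{-\theta}$. Write $\|\cdot\|$ for the norm of $L^2((0,\infty),d(\tau^p))$. At scale $\tau$, call pair $k$ *slow* if $g_k\le1/\tau$, and *fast* otherwise. Define
$$h_k=\int_0^\infty g_k\mu_k^2\,dt,\qquad \mathcal E(\tau)=\sum_{k\text{ slow}}h_k,\qquad Y(\tau)=\sum_{k\text{ slow}}|y_k|.$$
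The double sum in the statement equals $\|Y\|^2$. Also,
$$\|\sqrt{\mathcal E}\|^2=\sum_kh_k\lambda_k^{-\theta}\le v/\sigma_{\min}^2.$$
It suffices to prove $\|Y\|\le5H\sqrt D\,\|\sqrt{\mathcal E}\|$.

We first bound $\Omega(t)=\int_t^\infty\sum_k|f_k(s)|\,ds$. Fix $\tau,\delta>0$ and consider
$$\Phi(t)=\sum_{k\text{ fast}}|\mu_k(t)|+\sum_{k\text{ slow}}\min(|\mu_k(t)|,\delta).$$
By (6), almost everywhere,
$$\Phi'\le-(1-\gamma)\sum_k|f_k|+\sum_{k\text{ slow}}|f_k|\mathbf 1\{|\mu_k|\ge\delta\}.$$
The last sum has integral at most $\mathcal E(\tau)/\delta$. Moreover, $\Phi(t)\le\tau\sum_k|f_k(t)|+D\delta$ and $\Phi(\infty)=0$. Integrating from $t$ to infinity and optimizing $\delta$ gives
$$\Omega(t)\le-H\tau\,\Omega'(t)+2H\sqrt{D\mathcal E(\tau)}.$$

Take $t=H\tau$ and put $\bar\Omega(\tau)=\Omega(H\tau)$. Then $\bar\Omega\le-\tau\bar\Omega'+2H\sqrt{D\mathcal E}$. Multiply by $\bar\Omega$ and integrate against $d(\tau^p)$. Since $\bar\Omega$ is bounded and decays exponentially, integration by parts yields
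$$\|\bar\Omega\|^2\le\tfrac p2\|\bar\Omega\|^2+2H\sqrt D\,\|\sqrt{\mathcal E}\|\,\|\bar\Omega\|.$$
As $p\le1$, we obtain $\|\bar\Omega\|\le4H\sqrt D\,\|\sqrt{\mathcal E}\|$.

Finally, Cauchy–Schwarz gives $\int_0^{H\tau}|f_k|\,dt\le\sqrt{Hh_k}$ for slow $k$. By (6), $Y\le\sqrt{HD\mathcal E}+\bar\Omega$. Taking norms proves the claim. □

*Proof of Theorem 3.* Since $c^\top=yM$, we have $v=y(M\Sigma M^\top)y^\top$. The double sum in Lemma 3 lies between $U$ and $\sqrt2\,U$. Lemmas 2 and 3 now give the two bounds. □

**Proposition 1.** *With a suitable $\delta'$, Algorithm 1 achieves the upper bounds in Theorem 1.*

*Proof.* For $\theta=0$, the linear program minimizes $R$. By Lemma 1, the other factor of $J$ varies over allocations by a factor of at most $2\kappa H/(\ln2-\frac12)<11\kappa H$.

In the other cases $\Psi$ is convex, and its Lipschitz constant on $[\varepsilon/2,1]^D$ is at most exponential in the input size. Either $\Psi\equiv0$, or $\Psi\ge\Psi(1,\dots,1)$, which is at least inverse exponential. Each convex problem can therefore be solved to relative accuracy $\delta'$ in polynomial time.

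Let $\lambda^\circ$ minimize $\Psi R^\xi$. Some box contains $\lambda^\circ$ and has $\overline\lambda/\underline\lambda\le(1+\delta')^2R(\lambda^\circ)$. The output thus minimizes $\Psi R^\xi$ within a factor $(1+\delta')^{2+2\xi}$. For $\theta=1$, this objective is $J$. For $0<\theta\le1/2$, Theorem 3 costs a further factor $225\kappa H^3D$. □

From now on, $\theta<1$ and the MDP is that of Appendix A. Consider the gap of one test. No transition of $P^*$ leads back to this test from a pair that it can reach. Its own two pairs therefore contribute
$$\tfrac12(\lambda_i^{-\theta}+\lambda_{i'}^{-\theta})\ge\big((\lambda_i+\lambda_{i'})/2\big)^{-\theta}\ge1. \tag{7}$$
At states other than tests, Lemma 1 gives $v/\Delta^2\le1/\Delta_0$. Hence every feasible allocation satisfies
$$J=\Delta_0^{-2}R^\xi\max_{\text{tests}}v. \tag{8}$$

Put $\varphi_k(z)=g_k/(g_k+z)$. For each corridor, take the product of $\varphi_{(\text{relay},1)}$ over its relays. Let $T_a$ be the sum of these products over the three corridors of action $a$, and define
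$$T=\varphi_iT_1-\varphi_{i'}T_2.$$
Let $o=(\text{source},1)$ and $C_0=\gamma(\gamma q)^3/3$. By (6) and the choice of $b$, the Laplace transform of $\mu_o$ is $C_0T(z)/(z+g_o(1-\gamma\nu))$. Plancherel's identity gives
$$v_o=\frac{B_oC_0^2}{\pi}\int_0^\infty\frac{|T(\mathrm i\omega)|^2}{\omega^2+g_o^2(1-\gamma\nu)^2}\,d\omega. \tag{9}$$
If $T\equiv0$, the source contributes nothing. Neither does any pair that the test reaches only through the source.

**Lemma 4 (Product test).** *Let $g_0=u^{1-\theta}$. There are constants $c_\theta>0$ and rational $\delta_\theta\in(0,1/2]$, depending only on $\theta$, with the following properties.*

1. *$T\equiv0$ if and only if $r=1/2$ and $\ell_1(x)\ell_2(x)=\ell_3(x)\ell_4(x)$.*
2. *If the two sides of this equation differ by at least $1/100$, then $\int_0^{g_0}|T(\mathrm i\omega)|^2d\omega\ge c_\theta g_0$.*
3. *Statement 2 also holds if, in place of (4), each relay frequency is within $\delta_\theta u$ of $u\ell_j(x)$, and the two test frequencies are arbitrary with maximum at least $u$. Each corridor may then be replaced by an average of such corridors.*

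*Proof.* By rescaling $z$, assume $u=1$. Call $1/g_k$ the delay of pair $k$, and put $d_j=\ell_j(x)^{\theta-1}$. When the relay frequencies equal $\ell_j(x)$, direct expansion gives
$$T_1=\frac{3+z\sum_jd_j+z^2d_1d_2}{\prod_j(1+zd_j)},\qquad T_2=\frac{3+z\sum_jd_j+z^2d_3d_4}{\prod_j(1+zd_j)}. \tag{10}$$

For statement 1, the quantity $-(\varphi_iT_1)'(0)$ is three times the delay of $i$ plus the delays of its eight relays. By (4), it is strictly decreasing in $r$. The corresponding quantity for action 2 is strictly increasing. The two agree at $r=1/2$, so $T\equiv0$ forces $r=1/2$. At that value, (10) shows that $T\equiv0$ is equivalent to $d_1d_2=d_3d_4$. Since $\theta\ne1$, this is the product equation.

For statement 2, extend the integral to $r\in[0,1]$ by setting $\varphi=0$ when $g=0$. By dominated convergence, it is continuous on the compact set of $(\ell_1,\dots,\ell_4,r)\in[1,4]^4\times[0,1]$ with violation at least $1/100$. It is positive for $0<r<1$ by statement 1. It is positive at $r\in\{0,1\}$ because exactly one term of $T$ remains. Hence its minimum is positive.

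For statement 3, first take relay frequencies exactly $\ell_j(x)$. Let $(g_i,g_{i'})$ range over the compact subset of $[0,\infty]^2$ on which the maximum is at least one, with $\varphi=1$ when $g=\infty$. If one of the two is zero, then $T\not\equiv0$. Otherwise, by (10), the first-order term of $T\equiv0$ forces $g_i=g_{i'}$, and the product equation follows. Compactness again gives a positive minimum.

On the imaginary axis, $|\varphi_k|\le1$, and changing $g_k$ to $g_k'$ changes $\varphi_k$ by at most $|g_k-g_k'|/g_k$. The permitted perturbations and averages therefore change $T$ uniformly by $O(\delta_\theta)$. A sufficiently small $\delta_\theta$ preserves a positive lower bound. □

*Proof of Theorem 2.* We first encode $X$ by a product system. Replace each inequality $\psi\ge0$ by $\psi=C_1^2(x'-\frac12)^2$ with a new variable $x'$. Take $C_1$ large enough that solutions have $x'\in[1/4,3/4]$. Introduce variables for monomials through equations $x''=xx'$, written as
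$$(1+x)(1+x')=(1+x+x'+x'')\cdot1.$$
Each remaining equation is affine, say $\psi=0$. Scale it so that $|\psi|\le1$ on the cube, and write it as $(2+\psi)\cdot1=2\cdot1$.

The solutions of this system in the open cube project exactly onto $X$. By compactness, all their coordinates lie in $[\delta_0,1-\delta_0]$ for some $\delta_0>0$. Let $n$ now count all variables.

Build the MDP with $\nu=0$, variance one at the test pairs and the pairs $o$, and variance zero elsewhere. Choose $\eta$ small enough that also $n\eta\le\delta_0$ and $n_0\eta\le\xi$. Put $Z=3/\eta+10m+2C$, so that (5) equals $Zu/2$.

For a feasible allocation, write $\min_k\lambda_k=\zeta u/2$. The test pairs show that $\zeta\le1$. Normalization gives $1\ge(Z+n_0\zeta)u/2$, and we have $R\ge2/(\eta\zeta)$. By (7) and (8),
$$J\ \ge\ \Delta_0^{-2}(Z+n_0\zeta)^\theta\Big(\frac2{\eta\zeta}\Big)^\xi\ \ge\ \Delta_0^{-2}(Z+n_0)^\theta\Big(\frac2\eta\Big)^\xi=:J_0.$$
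The second inequality holds because the logarithm of the middle expression has derivative at most $n_0/Z-\xi<0$ with respect to $\log\zeta$.

The first inequality is strict if any test has $v_o>0$. By (9) and Lemma 4, $J=J_0$ therefore implies that $x$ solves the system. Conversely, the reference allocation at any solution has $J=J_0$. This proves part 1.

For hardness, divide the variables of an ETR-INV instance by four. Its equations and range constraints become polynomial inequalities of degree at most two. The encoding has polynomial size, with $\delta_0=1/64$, and $\min J\le J_0$ if and only if the instance is solvable.

To make $J_0$ rational, let $d$ be a common denominator of $\theta$ and $\xi$, and take $2/\eta=K^d$ for an even integer $K$. Choose the least half-integer $C\ge64m+1$ for which $Z+n_0$ is a $d$-th power. Then $C=O(m+K^{d-1})$, so a polynomially large $K$ meets all conditions on $\eta$.

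For membership in $\exists\mathbb R$, compute $Q^*$ by linear programming. Use real variables for $\lambda$, $\Sigma$, $R$, and the positive $d$-th roots of $\lambda_k$ and $R$. Equation (1) has a unique solution. Hence feasibility together with the threshold condition is an existential formula of polynomial size. □

**Proposition 2.** *The hardness statements in Theorem 1 hold.*

*Proof.* Given a positive 1-in-3 SAT instance, impose
$$(1+x_j)(2-x_j)=\tfrac43\cdot\tfrac53,\qquad \Big(1+\frac{x_j+x_k+x_l}3\Big)\cdot1=\tfrac{13}9\cdot1$$
for each variable and each triple, respectively. The value $2/3$ represents true, and $1/3$ represents false. Satisfying assignments solve this product system.

Call an allocation *bad* if its $x$ violates some equation by at least $1/100$. If it is not bad, then $|(x_j-\frac13)(x_j-\frac23)|<1/100$. Rounding to the nearer root moves $x_j$ by less than $6/100$. After rounding, each triple's violation is below $7/100$ and is a multiple of $1/9$, so it is zero. Thus any allocation that is not bad yields a satisfying assignment.

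It suffices to show that, on satisfiable instances, every bad allocation misses the optimum by more than the stated ratio. We compare with the reference allocation at a satisfying assignment, altered so that $\lambda(\text{hub},1)=L$. Throughout, $1/\eta$ is polynomially large. We may assume that $m$ is large, by repeating equations.

*Case $\theta=0$.* Set $\nu=\gamma$ and take $\eta\le1/(4H^2)$. Give the pairs $o$ variance $\kappa$, and all other pairs variance one. Every allocation has $R\ge2/\eta$, and the reference allocation attains this value.

At the reference allocation, a test receives no contribution from its source. Its own two pairs and its 16 relay pairs each contribute at most one, by Lemma 1(1). The hub contributes at most $\eta H^2\le1$, by Lemma 1(3). Hence $v\le19$.

At any allocation, $B_o=4uH\kappa$ and $g_o(1-\gamma^2)\le8u$. For a violated test of a bad allocation, (9) and Lemma 4(2) give
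$$v\ge\frac{4C_0^2c_\theta}{65\pi}\,\kappa H.$$
Since $C_0$ is bounded below for $\gamma\ge1/2$, the claim follows from (8).

*Case $1/2<\theta<1$.* Give all pairs variance one and set $\nu=0$. A *trap* is a state at which action 2 is idle, while action 1 returns to the hub with probability $1/K$ and otherwise stays. Change each source so that action 1 leads to its own trap and action 2 leads to the hub. Then $\lambda(\text{trap},1)=K\lambda_o$. Every allocation therefore has $\lambda_o\le1/K$ and $R\ge K$.

Take $K\ge2/\eta$ and $\varepsilon=1/(2DK)$. In the reference allocation choose $\lambda_o=L/K$, which gives $R=K$. The sources and traps contribute nothing to the tests. All remaining pairs have frequency at least $u/2\ge\eta/(2D)$. By Lemma 1(1), each test has $v\le4HD/\eta$.

Now consider a violated test of a bad allocation. If $u\le1/K$, then (7) gives $v\ge K^\theta\ge K^{2\theta-1}$. Otherwise $g_o\le g_0\le1$ and $B_o\ge K^{2\theta-1}$, so (9) and Lemma 4(2) give
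$$v\ge\frac{C_0^2c_\theta}{2\pi}K^{2\theta-1}.$$
Neither $D$ nor $\eta$ depends on $K$. The choice $K=2^{D^{d+1}}$ has polynomial bit length and makes the ratio exceed $2^{D^d}$.

*Case $0<\theta\le1/2$.* Again give all pairs variance one and set $\nu=0$. We reduce the noise of the relays by averaging over many copies, and use the floor $\varepsilon$ to control their frequencies. Fix an integer $N$, put $F=\lceil N^{1/\theta}\rceil$, and modify the MDP as follows.

- Remove the ballast and change the feed of each test to $2F$.
- Replace each corridor by $N$ copies, each entered with probability $b/N$.
- Change the feed of each relay and source to $5$, and let its action 2 lead to the hub. Assign the function $\ell\equiv1$ to each source.
- Give each relay and source a new *meter* state, which its action 1 enters with probability $1/10$. Feed this meter with $(5-\ell)/10$.
- Add one more meter, fed only with $1/2$.
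- At every meter, action 2 is idle and action 1 leads to one common trap.

Take $\eta$ small enough that the transition probabilities remain valid. Let $n_1$ be the number of meters, and set
$$\zeta=\frac{\delta_\theta}{10n_1},\qquad K=\Big\lceil\frac{2D}{\eta\zeta}\Big\rceil,\qquad \varepsilon=\frac{1-\zeta}{Kn_1}.$$

The trap's action 1 has $K$ times the total frequency of the meters' action 1. Each of these meter frequencies is at least $\varepsilon$, and their sum is at most $1/K$. Each therefore lies in $[\varepsilon,(1+\delta_\theta/5)\varepsilon]$.

The extra meter has frequency $u/2$. The meter of a relay or source $s$ has frequency $u/2+(\lambda(s,1)-u\ell(x))/10$. Hence every feasible allocation satisfies
$$2\varepsilon\le u\le4\varepsilon,\qquad |\lambda(s,1)-u\ell(x)|\le\delta_\theta u,\qquad \frac1{4\varepsilon}\le R\le\frac1\varepsilon. \tag{11}$$
The last bound uses that the trap has frequency at least $1/2$.

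In the reference allocation, choose $\lambda(s,1)=u\ell(x)$ at relays and sources. This is possible because their inflow is at least $5u$. All frequencies are then at least $u/2$, and all except $(\text{trap},1)$ are at most $L$. Normalization gives
$$u/2\ge(Kn_1+2D/\eta)^{-1}>\varepsilon,$$
so the allocation is feasible.

At this allocation $T\equiv0$ by (10), so a test receives nothing from its source or the source's meter. Its own pairs contribute $(Fu)^{-\theta}\le u^{-\theta}/N$. Each of its $16N$ relays and their $16N$ meters is reached from only one test pair, with $G\le1/N$. By Lemma 1(2), together they contribute at most $64u^{-\theta}/N$. The hub and the trap have frequencies at least $Fu$ under action 1, so by Lemma 1(1) they contribute at most $2Hu^{-\theta}/N$. Thus
$$v\le(65+2H)\,u^{-\theta}/N.$$

At a bad allocation, (11) gives $g_o\le2g_0$ and $B_o\ge u^{1-2\theta}/2$. Formula (9) holds with each corridor averaged over its copies. By Lemma 4(3), a violated test has
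$$v\ge\frac{C_0^2c_\theta}{10\pi}\,u^{-\theta}.$$
By (8) and (11), bad allocations miss the optimum by a factor $\Omega(N)$, while $D=O(n+mN)$. Taking $N$ to be a sufficiently large fixed power of $n+m$ makes this factor exceed $D^{1-\delta}$. □

Propositions 1 and 2 together prove Theorem 1.
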